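# Intermediate $L^p$-quantiles for $1<p<2$: The sharp second-order condition and the exceptional levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daouia, Girard and Stupfler proved that intermediate sample $L^p$-quantiles of a heavy-tailed distribution are asymptotically normal. Besides moment and mixing assumptions, they require either a smooth tail or the second-order bias condition $\sqrt{k}A(n/k)=O(1)$, where $k$ is the effective sample size. We determine how far this requirement can be relaxed when $1<p<2$, keeping their other assumptions, including a tail index below $1/[2(p-1)]$. Normality holds throughout the second-order class if and only if $k^{1-p/2}A(n/k)=O(1)$. Under regular variation alone, the Gaussian approximation remains asymptotically conservative, and we identify all subsequential limit laws whose support is unbounded in both directions. We then characterize the sets of levels on which normality can fail uniformly. They are exactly the sets with finite density, on the logit scale, for the Riesz capacity of dimension $2-p$. All our counterexamples have independent observations.

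*Keywords:* asymptotic normality; exceptional sets; extreme values; heavy tails; $L^p$-quantiles; Riesz capacity; second-order condition

## 1. Introduction

The tail risk of a loss $X$ is commonly summarized by a high quantile or a high expectile. The $L^p$-quantiles of Chen [3] connect these two measures. The $L^p$-quantile $q_\tau$ of level $\tau\in(0,1)$ solves
$$\mathbb E\,\psi_\tau(X-q_\tau)=0,\qquad \psi_\tau(y)=\tau y_+^{p-1}-(1-\tau)y_-^{p-1},$$
where $y_\pm=\max(\pm y,0)$. Quantiles correspond to $p\downarrow1$ and expectiles to $p=2$. The sample version $\widehat q_\tau$ solves $\sum_{i=1}^n\psi_\tau(X_i-\widehat q_\tau)=0$.

Daouia, Girard and Stupfler [6, Theorem 1] proved that $\widehat q_{\tau_n}$ is asymptotically normal at intermediate levels, that is, when $\tau_n\to1$ and $k_n=n(1-\tau_n)\to\infty$. Their theorem asks for more than a regularly varying tail. Either the tail has a smooth Karamata representation, or it is second-order regularly varying with auxiliary function $A$ and
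$$\sqrt{k_n}\,A(n/k_n)=O(1).\tag{1}$$
Such conditions are familiar for intermediate order statistics [8, Chapter 2]. For expectiles of a continuous distribution neither is needed [5, 7]. This raises the question of what is needed between $p=1$ and $p=2$.

Later work on extreme $L^p$-quantiles has dealt with bias reduction in the extrapolation step [20] and with more general risk measures [18]. Irregular distributions have mostly been studied at a fixed level. There, the non-Gaussian limits of Smirnov [19] have counterparts for $L^1$ and $L^p$ regression [14, 15], for expectiles [11], and for general convex M-estimators [9]. For order statistics with varying ranks, Balkema and de Haan [1] showed that arbitrary limit laws can occur. We are not aware of a corresponding theory for intermediate $L^p$-quantiles.

Our first goal is to find the exact replacement for (1). For $1<p<2$, under the moment and mixing assumptions of [6], it is
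$$k_n^{1-p/2}A(n/k_n)=O(1).\tag{2}$$
This condition becomes (1) at $p=1$ and is void at $p=2$. Whenever it fails, a single distribution in the second-order class produces an infinite-dimensional family of limit laws along subsequences. The failure is always on the safe side: the error is asymptotically no larger than the Gaussian approximation predicts. This is false for ordinary quantiles.

Our second goal is to describe where normality can fail under regular variation alone. We attach to each set $E$ of levels a capacity density $D(E)$, and show that normality can fail uniformly on $E$ if and only if $D(E)<\infty$. The largest factor $\lambda$ by which the error can shrink throughout $E$ satisfies $\lambda^{p-1}-1\asymp1/D(E)$. The main difficulty is that the map from thresholds to levels depends on the distribution, and is distorted precisely where the distribution is irregular. We handle this by a potential estimate in one direction and a fixed-point construction in the other.

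All results concern intermediate levels. We make no claim about the bias conditions needed to extrapolate beyond the sample.

Section 2 studies population $L^p$-quantiles. Section 3 gives the limit laws and the sharpness of (2). Section 4 characterizes the exceptional levels, and Section 5 treats integer-valued losses. Proofs are collected in the Appendix.

## 2. Local behavior of population $L^p$-quantiles

Throughout, $1<p<2$ and $a=p-1$. The distribution function $F$ of $X$ need not be continuous, and $\overline F=1-F$. Our basic condition is:

$\mathcal M(\gamma)$ The function $\overline F$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1/(2a)$, and $\mathbb E X_-^{(2+\varepsilon_0)a}<\infty$ for some $\varepsilon_0>0$.

Put $G_\pm(x)=\mathbb E(X-x)_\pm^a$ and $L=\log(G_-/G_+)$. If $x_*$ is the left endpoint of $F$, then $L$ is an increasing homeomorphism from $(x_*,\infty)$ onto $\mathbb R$, and
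$$L(q_\tau)=\operatorname{logit}\tau:=\log\{\tau/(1-\tau)\}.$$
This is the representation of M-quantiles as quantiles due to Jones [13]. With $B$ the Beta function, set
$$b=\frac{B(p,\gamma^{-1}-a)}{\gamma},\qquad V=\frac{B(2p-1,\gamma^{-1}-2a)}{B(p,\gamma^{-1}-a)}.$$
The constant $V$ is the $V(\gamma;p)$ of [6]. Potter's bounds and dominated convergence give, for $0<s<1/\gamma$ and $x\to\infty$,
$$\mathbb E(X-x)_+^s\sim\gamma^{-1}B(s+1,\gamma^{-1}-s)\,x^s\overline F(x),\qquad G_-(x)\sim x^a.\tag{3}$$
In particular $b\overline F(q_\tau)\sim1-\tau$, as in [6, Proposition 1].

The estimator will be governed by the normalized slope
$$S(x,r)=\frac{\gamma\{L(x(1+r))-L(x)\}}{r},\qquad r\ne0.$$
By (3), for each $r_1>0$,
$$S(x,r)\to r^{-1}\log(1+r)\quad\text{as }x\to\infty,\text{ uniformly in }r_1\le|r|\le1/2.\tag{4}$$
To describe smaller $r$, let $\mu_x$ be the law of $X/x-1$ divided by $\overline F(x)$, and define
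$$K_r(y)=\frac{y_+^a-(y-r)_+^a}{r},\qquad K_0(y)=ay^{a-1}\mathbb 1_{\{y>0\}}.$$

**Proposition 1.** *Assume $\mathcal M(\gamma)$ and fix $\eta\in(0,1/2]$. There is $\theta_\eta\in(0,1)$, with $\theta_\eta\le\eta^a/b$, such that as $x\to\infty$ and $r\to0$ jointly,*
$$S(x,r)=(1+o(1))\{1-\theta_\eta+J_\eta(x,r)\},$$
*where*
$$J_\eta(x,r)=\frac\gamma b\int_{[-\eta,\eta]}\big\{K_r(y)+b\overline F(x)K_{-r}(-y)\big\}\,\mu_x(dy)\ \ge\ 0.$$
*In particular, $\liminf S(x,r)\ge1$.*

The mass of $F$ away from $x$ thus supplies the full Pareto slope. Irregularities near $x$ can only add to it.

**Corollary 1.** *Assume $\mathcal M(\gamma)$, and let $x_n\to\infty$ and $r_n\to0$. Suppose that $\mu_{x_n}(I)\le C|I|+\varepsilon_n$ for all intervals $I\subset[-1/2,1/2]$, where $\varepsilon_n=o(|r_n|^{2-p})$. Then $S(x_n,r_n)\to1$.*

## 3. Estimation at intermediate levels

We use the dependence assumption of [6, Theorem 1], which covers independent data.

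$\mathcal S$ The sequence $(X_i)$ is strictly stationary with marginal $F$, each pair $(X_1,X_j)$ is positive quadrant dependent, and the $\phi$-mixing coefficients satisfy $\sum_j\sqrt{\phi(j)}<\infty$.

Define
$$1+\sigma_{n,\tau}^2=\frac{\operatorname{Var}\sum_{i=1}^n\psi_\tau(X_i-q_\tau)}{n\operatorname{Var}\psi_\tau(X-q_\tau)},\qquad 
\delta_{n,\tau}=\gamma\sqrt{\frac{V(1+\sigma_{n,\tau}^2)}{n(1-\tau)}},\qquad 
Z_{n,\tau}=\frac1{\delta_{n,\tau}}\Big(\frac{\widehat q_\tau}{q_\tau}-1\Big).$$
Under $\mathcal S$, the numbers $\sigma_{n,\tau}^2$ are nonnegative and bounded. They vanish for independent data, and we do not need them to converge.

Along an intermediate sequence we write $q_n,\sigma_n,\delta_n,Z_n$. The index $n$ may run through any infinite set of integers. The standard normal distribution function is denoted by $\Phi$.

### 3.1. Limit laws under regular variation

Let $\mathcal L_p$ be the class of distribution functions $\Phi\circ h$ with
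$$h(z)=cz+\int\{y_+^a-(y-z)_+^a\}\,\nu(dy),\tag{5}$$
where $c\ge1$ and $\nu$ is a locally finite measure on $\mathbb R$ such that $\int_1^\infty y^{a-1}\nu(dy)<\infty$.

**Theorem 1.** *Assume that $1<p<2$ and:*

- *conditions $\mathcal M(\gamma)$ and $\mathcal S$ hold;*
- *$\tau_n\to1$ and $n(1-\tau_n)\to\infty$.*

*Then:*

(i) *for every $z\neq0$, $\ \mathbb P(Z_n\le z)=\Phi\big(zS(q_n,\delta_nz)\big)+o(1)$;*

(ii) *for every $z>0$, both $\limsup\mathbb P(Z_n>z)$ and $\limsup\mathbb P(Z_n\le-z)$ are at most $1-\Phi(z)$;*

(iii) *every subsequential limit law of $Z_n$ whose support is unbounded in both directions belongs to $\mathcal L_p$.*

By (ii), the estimator is $\sqrt{k_n}$-consistent without any smoothness or bias condition. For independent data, the usual Gaussian confidence interval, with any consistent estimator of $\gamma$ plugged in, has at least its nominal asymptotic coverage.

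Part (i) and Corollary 1 give $Z_n\xrightarrow{d}\mathcal N(0,1)$ whenever $F$ has, for large $x$, a density $f$ with $xf(x)/\overline F(x)$ bounded. This contains the smooth case of [6].

### 3.2. The sharp second-order condition

Let $\rho\le0$. Let $A$ have constant sign and tend to $0$, with $|A|$ regularly varying of index $\rho$. The second-order condition is:

$\mathcal C_2(\gamma,\rho,A)$ For all $y>0$,
$$\lim_{x\to\infty}\frac1{A(1/\overline F(x))}\Big[\frac{\overline F(xy)}{\overline F(x)}-y^{-1/\gamma}\Big]=y^{-1/\gamma}\,\frac{y^{\rho/\gamma}-1}{\gamma\rho},$$
with the limit read as $\gamma^{-2}y^{-1/\gamma}\log y$ if $\rho=0$.

**Theorem 2.** *Fix $1<p<2$, $0<\gamma<1/[2(p-1)]$, $\rho$, $A$, and an intermediate sequence $(\tau_n)$.*

(i) *If (2) holds, then $Z_n\xrightarrow{d}\mathcal N(0,1)$ under $\mathcal M(\gamma)$, $\mathcal S$ and $\mathcal C_2(\gamma,\rho,A)$.*

(ii) *If (2) fails, there is a distribution on $[1,\infty)$, with a positive continuous density and satisfying $\mathcal C_2(\gamma,\rho,A)$, such that for independent data every member of $\mathcal L_p$ is a subsequential limit law of $Z_n$.*

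Part (ii) also shows that no law can be removed from the class in Theorem 1(iii). When $A(t)=t^\rho$ with $\rho<0$, condition (1) allows $k_n=O(n^{2|\rho|/(2|\rho|+1)})$. The exact range is
$$k_n=O\big(n^{2|\rho|/(2|\rho|+2-p)}\big).$$
For $\rho=-1/2$ and $p=3/2$, the exponent rises from $1/2$ to $2/3$.

## 4. Exceptional levels

We now drop the second-order condition and ask on which sets of levels one distribution can misbehave. For a measure $\nu$ on $\mathbb R$ and a set $T\subset\mathbb R$, put
$$\mathcal U\nu(t)=\int|y-t|^{p-2}\nu(dy),\qquad \operatorname{cap}(T)=\inf\{\nu(\mathbb R):\mathcal U\nu\ge1\text{ on }T\}.$$
This is the outer Riesz capacity of dimension $2-p$; see [16] for background. It is monotone and countably subadditive.

For $E\subset(0,1)$, write $E^*=\operatorname{logit}(E)$ and define the *capacity density*
$$D(E)=\sup_{s>0}\frac1s\limsup_{t\to\infty}\operatorname{cap}(E^*\cap[t,t+s]).$$
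By subadditivity, the supremum is also the limit as $s\downarrow0$. An interval of length $s$ has capacity proportional to $s^{2-p}$, so $D((0,1))=\infty$.

The next theorem bounds the set of levels at which the error can shrink by more than a factor $\lambda$.

**Theorem 3.** *Assume that $1<p<2$ and that $\mathcal M(\gamma)$ and $\mathcal S$ hold. For every $\lambda>1$ there is a set $E_\lambda$, depending only on $F$, $p$ and $\lambda$, such that:*

- *$D(E_\lambda)\le C/(\lambda^{p-1}-1)$, where $C=C(\gamma,p)$;*
- *for every intermediate sequence with $\tau_n\notin E_\lambda$ and every $z$, all limit points of $\mathbb P(Z_n\le z)$ lie between $\Phi(z)$ and $\Phi(\lambda z)$.*

Up to the constant, this bound is attained on every prescribed set.

**Theorem 4.** *Assume that $1<p<2$ and:*

- *$0<\gamma<1/[2(p-1)]$;*
- *$E\subset(0,1)$ satisfies $\sup E=1$ and $D(E)<\infty$.*

*Define $\lambda\in(1,\infty]$ by $\lambda^{p-1}-1=c/D(E)$, for a suitable $c=c(\gamma,p)>0$. There are a continuous distribution function $F$, strictly increasing on its support $[1,\infty)$ and with $\overline F(x)\sim x^{-1/\gamma}$, and a function $N:E\to\mathbb N$ with the following property. For independent data and every intermediate sequence with $\tau_n\in E$ and $n\ge N(\tau_n)$,*
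$$\liminf_{n\to\infty}\mathbb P(|Z_n|\le z)\ge2\Phi(\lambda z)-1\qquad\text{for all }z>0.$$

Call a set $E$ with $\sup E=1$ *exceptional* for $(X_i)$ if there are sample sizes $n(\tau)$, with $n(\tau)(1-\tau)\to\infty$, such that
$$\liminf_{\tau\to1,\ \tau\in E}\ \sup_z\big|\mathbb P(Z_{n(\tau),\tau}\le z)-\Phi(z)\big|>0.$$

**Corollary 2.** *Let $1<p<2$ and $0<\gamma<1/[2(p-1)]$. A set $E$ with $\sup E=1$ is exceptional for some sequence satisfying $\mathcal M(\gamma)$ and $\mathcal S$ if and only if $D(E)<\infty$. The sequence can then be chosen independent, with $F$ continuous.*

The criterion does not involve $\gamma$. It also yields a critical dimension. Let $\mathcal H^d(T)$ be the Hausdorff content of $T$, the infimum of $\sum_i|I_i|^d$ over countable covers of $T$ by intervals.

**Corollary 3.** *If $D(E)<\infty$ and $2-p<d\le1$, then $\mathcal H^d(E^*\cap[t,t+1])\to0$ as $t\to\infty$. For $d=2-p$ this fails for some $E$ with $D(E)<\infty$.*

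## 5. Integer-valued losses

The exponent in (2) already appears when a Pareto variable is rounded.

**Corollary 4.** *Let $1<p<2$ and $0<\gamma<1/[2(p-1)]$. Let the data be independent copies of $\lceil X_0\rceil$, where $\mathbb P(X_0>x)=x^{-1/\gamma}$ for $x\ge1$.*

(i) *If $k_n=o(n^{2\gamma/(2\gamma+2-p)})$, then $Z_n\xrightarrow{d}\mathcal N(0,1)$.*

(ii) *If the $q_n$ are integers and $\delta_n^{p-2}/(bq_n)\to w\in(0,\infty)$, then $\mathbb P(Z_n\le z)\to\Phi(z-wz_-^{p-1})$ for all $z$.*

Sequences as in (ii) exist for every $w$: choose the integers $q_n$ first and put $\operatorname{logit}\tau_n=L(q_n)$. They have $k_n\asymp n^{2\gamma/(2\gamma+2-p)}$, so (i) is sharp.

Ordinary quantiles behave worse. At an intermediate level $\tau_n=F(m_n)$ with $m_n$ an integer, the sample quantile exceeds the true value $m_n$ by at least $1$ with probability tending to $1/2$. It is therefore not even $\sqrt{k_n}$-consistent once $k_n/n^{2\gamma/(2\gamma+1)}\to\infty$.

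## Appendix: Proofs

Constants $C$ and $c$ may change from line to line. Facts on regular variation are taken from [8, Appendix B].

### A.1. Proofs for Section 2

The kernel $K_r(y)$ is the average of $K_0(y-v)$ over $v$ between $0$ and $r$. For $r\ne0$ it is continuous and unimodal in $y$, and it vanishes exactly when $y\le\min(r,0)$. We have
$$0\le K_r(y)\le\max(|y|,|r|)^{a-1},\qquad K_r(y)\ge K_0(y)\ \text{ if }0<r\le y.\tag{6}$$
The bound $|r|^{a-1}$ is Hölder continuity of $y_+^a$, and it settles the upper bound when $|y|\le|r|$. For $y>r>0$, use $(1-r/y)^a\ge1-r/y$. The remaining claims follow from the averaging formula.

**Proof of Proposition 1.** Put $Y=X/x-1$. Then
$$G_+(x)-G_+(x(1+r))=rx^a\overline F(x)\int K_r\,d\mu_x,\qquad G_-(x(1+r))-G_-(x)=rx^a\,\mathbb EK_{-r}(-Y).$$
By (3), both ratios $G_\pm(x(1+r))/G_\pm(x)$ tend to $1$. Linearizing their logarithms gives
$$S(x,r)=(1+o(1))\,\frac\gamma b\int_{\mathbb R}\{K_r(y)+b\overline F(x)K_{-r}(-y)\}\,\mu_x(dy).\tag{7}$$

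On $(\eta,\infty)$ the second kernel vanishes for small $r$, and $K_r\to K_0$ uniformly. There $\mu_x$ converges weakly to $\mu(dy)=\gamma^{-1}(1+y)^{-1/\gamma-1}dy$. Moreover,
$$\frac\gamma b\int_0^\infty K_0\,d\mu=\frac{a\gamma\,B(a,\gamma^{-1}-a+1)}{B(a+1,\gamma^{-1}-a)}=1-a\gamma.$$
So this region contributes $1-a\gamma-\theta_\eta+o(1)$, where
$$\theta_\eta=\frac\gamma b\int_0^\eta K_0\,d\mu\le\min(\eta^a/b,\,1-a\gamma).$$

On $(-\infty,-\eta)$ the first kernel vanishes. Since $Y\to-1$ almost surely, bounded convergence shows that this region contributes $\gamma K_0(1)+o(1)=a\gamma+o(1)$. The remaining part of the integral is $J_\eta$. The additive errors can be absorbed because $1-\theta_\eta>0$. Letting $\eta\downarrow0$ gives the last assertion. ∎

**Proof of Corollary 1.** Let a measure $\mu'$ satisfy $\mu'(I)\le C|I|+\varepsilon$ for all intervals $I\subset[-\eta,\eta]$. The superlevel sets of $K_r$ are intervals. Integrating over them gives
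$$\int_{[-\eta,\eta]}K_r\,d\mu'\le C\int_{-\eta}^\eta K_r(y)\,dy+\varepsilon\sup K_r\le C(\eta+|r|)^a+\varepsilon|r|^{a-1}.\tag{8}$$
The same bound holds for $K_{-r}(-y)$. Hence $\limsup J_\eta(x_n,r_n)\le C\eta^a$. Apply Proposition 1 and let $\eta\downarrow0$. ∎

### A.2. Proofs for Section 3

We use three known facts.

- Nondecreasing functions of a positive quadrant dependent pair have nonnegative covariance [17].
- The correlation of square-integrable functions of $X_1$ and $X_{1+j}$ is at most $2\sqrt{\phi(j)}$ in absolute value [2, (1.13)].
- Suppose the rows of a centered triangular array have $\phi$-mixing coefficients bounded by one sequence tending to $0$. If Lindeberg's condition holds relative to the standard deviation of the row sum, then the standardized row sums converge to $\mathcal N(0,1)$ (Utev [21]).

The first two give $0\le\sigma_{n,\tau}^2\le4\sum_j\sqrt{\phi(j)}$.

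**Proof of Theorem 1.** (i) We invert the monotone score, as in Huber [12]. Let $\xi_i=\psi_{\tau_n}(X_i-q_n)/q_n^a$. These variables are centered. By (3) and the moment condition, for small $\varepsilon>0$,
$$\mathbb E\xi_i^2\sim V(1-\tau_n),\qquad\mathbb E|\xi_i|^{2+\varepsilon}=O(1-\tau_n).$$
Hence $s_n^2:=\operatorname{Var}\sum_i\xi_i\sim k_nV(1+\sigma_n^2)$, that is, $s_n\sim k_n\delta_n/\gamma$. The Lyapunov ratio is $O(k_n^{-\varepsilon/2})$, so $s_n^{-1}\sum_i\xi_i\xrightarrow{d}\mathcal N(0,1)$.

Put $u_n=q_n(1+\delta_nz)$ and $\xi_i'=\psi_{\tau_n}(X_i-u_n)/q_n^a$. For large $n$,
$$|\xi_i'-\xi_i|\le|\delta_nz|^a\big(\mathbb 1_{\{X_i>q_n/2\}}+1-\tau_n\big).$$
The correlation bound gives $\operatorname{Var}\sum_i(\xi_i'-\xi_i)=o(k_n)$. Thus $s_n^{-1}\sum_i(\xi_i'-\mathbb E\xi_i')\xrightarrow{d}\mathcal N(0,1)$. Since $L(u_n)-L(q_n)\to0$,
$$n\mathbb E\xi_1'=k_n\frac{G_-(u_n)}{q_n^a}\big\{e^{L(q_n)-L(u_n)}-1\big\}=-(1+o(1))\,s_n\,zS(q_n,\delta_nz).$$
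Finally, $\{Z_n\le z\}=\{\sum_i\xi_i'\le0\}$. Convergence of distribution functions to $\Phi$ is uniform, and $\sup_y|\Phi((1+o(1))y)-\Phi(y)|\to0$. This proves (i).

(ii) Combine (i) with $\liminf S\ge1$.

(iii) Work along the convergent subsequence. By (i) and the assumption on the support, $S(q_n,\delta_nz)$ is bounded for each $z\ne0$.

Let $\nu_n$ be $\gamma b^{-1}\delta_n^{a-1}$ times the image of $\mu_{q_n}$ under $y\mapsto y/\delta_n$, and put $e_n=b\overline F(q_n)\to0$. By (7) and homogeneity,
$$S(q_n,\delta_nz)=(1+o(1))\int\{K_z(y)+e_nK_{-z}(-y)\}\,\nu_n(dy).\tag{9}$$
Taking $z=-R-1$ shows that $\nu_n([-R,R])$ is bounded for each $R$. Pass to a subsequence along which $\nu_n\to\nu$ vaguely.

For $|y|>R>|z|$, the integrand in (9) equals $K_0(y)+e_nK_0(-y)$ up to a factor between $(1+|z|/R)^{a-1}$ and $(1-|z|/R)^{a-1}$. After a further extraction, the limits
$$c_R=\lim_n\int_{|y|>R}\{K_0(y)+e_nK_0(-y)\}\,\nu_n(dy)$$
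therefore exist and are finite along a sequence $R\to\infty$ with $\nu(\{\pm R\})=0$.

By the proof of Proposition 1, the region $|y|>\eta/\delta_n$ alone contributes $1-\theta_\eta$ to $c_R$, for every $\eta$. So $c_R$ decreases to some $c\ge1$. Vague convergence gives $\int_R^\infty K_0\,d\nu\le c_R$. Letting $n\to\infty$ and then $R\to\infty$ in (9), we obtain $S(q_n,\delta_nz)\to c+\int K_z\,d\nu$. Multiplying by $z$ gives (5). ∎

**Proof of Theorem 2(i).** The convergence in $\mathcal C_2(\gamma,\rho,A)$ is locally uniform in $y$, and its limit is smooth. Hence, uniformly over intervals $I\subset[-1/2,1/2]$,
$$\mu_x(I)\le C|I|+o\big(|A(1/\overline F(x))|\big).$$
By (2) and regular variation, $|A(1/\overline F(q_n))|\asymp|A(n/k_n)|=O(\delta_n^{2-p})$. Corollary 1 gives $S(q_n,\delta_nz)\to1$, and Theorem 1(i) concludes. ∎

**Proof of Theorem 2(ii).** We insert small bumps in a smooth density. The bumps move the $L^p$-quantiles, so their positions will be found as a fixed point.

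*Step 1: reduction to a countable family.* For a continuous, compactly supported $g\ge0$, put $h_g(z)=z+z\int K_z(y)g(y)\,dy$. Every $h$ of the form (5) is a pointwise limit of such functions. Indeed, restrict $\nu$ to $[-R,R]$, add an atom of mass $(c-1)/K_0(R)$ at $R$, smooth the result on a sufficiently small scale, and let $R\to\infty$.

Since each $K_z$ is bounded, a countable $L^1$-dense family of functions $g$ suffices. Let $(g_j)$ list this family, with each member repeated infinitely often. The set of subsequential limit laws is closed, so it is enough to obtain each $\Phi\circ h_{g_j}$.

*Step 2: a smooth base.* Choose a continuous $A_0\sim A$ with $|A_0|\le\gamma/2$. Let $1/\overline F_0$ be the inverse of
$$t\mapsto t^\gamma\exp\int_1^t\frac{A_0(s)}s\,ds,\qquad t\ge1.$$
By [8, Theorem 2.3.9], $F_0$ satisfies $\mathcal C_2(\gamma,\rho,A)$. Its density $f_0$ is positive and continuous, with $xf_0(x)/\overline F_0(x)\le2/\gamma$.

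*Step 3: the bumps.* For indices $n_j$ to be chosen, let $u_j$ be the $L^p$-quantile of $F_0$ at level $\tau_{n_j}$. Put
$$d_j=\gamma\sqrt{V/k_{n_j}},\qquad m_j=\gamma^{-1}b\,d_j^{1-a}\int g_j.$$
Since (2) fails, we can choose the $n_j$ so that:

- $m_j\le|A(1/\overline F_0(u_j))|/j$;
- $d_j\operatorname{supp}g_j\subset[-1/4,1/4]$;
- the windows $W_j=[u_j/4,4u_j]$ are disjoint and increasing.

We may also take $u_1$ as large, and $\sup_jm_j$ as small, as we wish.

Fix a nonzero continuous $\chi:\mathbb R\to[0,1]$ supported in $[1/4,4]$. For $v\in Q:=\prod_j[u_j/2,2u_j]$, define
$$f_v(x)=f_0(x)\Big\{1-\sum_j\beta_j\chi(x/u_j)\Big\}+\sum_j\frac{b\overline F_0(u_j)}{\gamma\,d_j^{a}\,v_j}\;g_j\Big(\frac{x/v_j-1}{d_j}\Big).$$
The $j$th bump lies in $W_j$ and has mass $m_j\overline F_0(u_j)$. Choose $\beta_j$ to remove the same mass. Then $\beta_j\le Cm_j\le1/2$, so $f_v$ is a positive continuous density on $[1,\infty)$.

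We have $\overline F_v=\overline F_0$ outside the windows, and $|\overline F_v/\overline F_0-1|\le Cm_j$ on $W_j$. Thus $\overline F_v=\overline F_0\{1+o(A(1/\overline F_0))\}$, and $F_v$ satisfies $\mathcal C_2(\gamma,\rho,A)$.

*Step 4: the fixed point.* Integration by parts gives
$$G_+(x)=\int_x^\infty a(y-x)^{a-1}\overline F(y)\,dy,\qquad G_-(x)=\int_{-\infty}^xa(x-y)^{a-1}F(y)\,dy.\tag{10}$$
Since $F_0\ge1/2$ on the windows, it follows that $|L_v-L_0|\le C\sup_jm_j$. By (3), the differences $L_0(2u_j)-L_0(u_j)$ and $L_0(u_j)-L_0(u_j/2)$ are close to $\gamma^{-1}\log2$. Hence
$$v\mapsto\big(L_v^{-1}(\operatorname{logit}\tau_{n_j})\big)_j$$
maps $Q$ into itself. This map is continuous in the product topology, by dominated convergence in (10) and strict monotonicity of $L_v$. The Schauder–Tychonoff theorem gives a fixed point $v$. For $F=F_v$ we then have $q_{n_j}=v_j$ and $\delta_{n_j}=d_j$.

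*Step 5: the limits.* Note that $b\overline F(v_j)\sim1-\tau_{n_j}\sim b\overline F_0(u_j)$. Along the indices with $g_j=g$, the contribution of the $j$th bump to $J_\eta(v_j,d_jz)$ therefore tends to $\int K_z(y)g(y)\,dy$. The rest of the density on $W_j$ is at most $f_0$, and contributes $O(\eta^a)$ by (8). Letting $\eta\downarrow0$ in Proposition 1 gives $zS(v_j,d_jz)\to h_g(z)$. Apply Theorem 1(i). ∎

### A.3. Proofs for Section 4

**Proof of Theorem 3.** Fix $r_0\in(0,1/2]$ such that $r^{-1}\log(1+r)<\lambda$ for $0<|r|\le r_0$. Define
$$E_\lambda=\{\tau:\ q_\tau>2\max(x_*,0)\text{ and }S(q_\tau,r)>\lambda\text{ for some }0<|r|\le r_0\}.$$
The second assertion follows from Theorem 1(i) and Proposition 1, and from monotonicity when $z=0$. It remains to bound $D(E_\lambda)$. All constants $C,c$ below depend only on $(\gamma,p)$.

Put $u=\lambda-1$ and fix $\eta\in(0,1/2]$. Choose $r_1<\min(\eta,r_0)$ so that, for $|r|\le r_1$ and large $x$, the factor $1+o(1)$ in Proposition 1 is at most $(1+u)/(1+u/2)$. This number is less than $2$. Introduce the truncated potential
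$$H(x,r)=\int_{[-\eta,\eta]}\max(|y|,|r|)^{a-1}\mu_x(dy).$$
It is finite and nonincreasing in $|r|$. By (6), $J_\eta\le(2\gamma/b)H$ for large $x$. Using Proposition 1 for $|r|\le r_1$, and (4) otherwise, we get for large $x$
$$S(x,r)\le C\{1+H(x,r)\},\qquad0<|r|\le\eta.\tag{11}$$

Let $x=q_\tau$ with $\tau\in E_\lambda$ close to $1$, and take $r$ as in the definition of $E_\lambda$. By (4), $|r|\le r_1$. Proposition 1 then gives $J_\eta(x,r)>u/2$, so $H:=H(x,r)\ge cu$.

For $|y|\le\eta$, apply (11) at $\pm\max(|y|,|r|)$. Since $L$ is monotone,
$$|L(x(1+y))-L(x)|\le C\max(|y|,|r|)\,(1+H).$$
Raise this to the power $a-1$ and integrate. The function $H\mapsto H(1+H)^{a-1}$ is increasing, so
$$\int_{[-\eta,\eta]}|L(x(1+y))-L(x)|^{a-1}\mu_x(dy)\ge cH(1+H)^{a-1}\ge c\,u(1+u)^{a-1}\ge c(\lambda^a-1).\tag{12}$$

Let $\nu_t$ be the law of $L(X)$ restricted to $[t-2\eta/\gamma,\ t+\eta+2\eta/\gamma]$, divided by $\overline F(L^{-1}(t+\eta))$. By (4), $|L(x(1\pm\eta))-L(x)|\le2\eta/\gamma$ for large $x$. Thus (12) shows that, for large $t$,
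$$\mathcal U\nu_t\ge c(\lambda^a-1)\quad\text{on }E_\lambda^*\cap[t,t+\eta].$$
By (3), $\overline F(L^{-1}(t))\sim e^{-t}/b$, so $\limsup_t\nu_t(\mathbb R)\le C\eta$. Therefore
$$\limsup_{t\to\infty}\operatorname{cap}(E_\lambda^*\cap[t,t+\eta])\le\frac{C\eta}{\lambda^a-1}.$$
Divide by $\eta$ and let $\eta\downarrow0$. ∎

In Proposition 1, the effect of mass to the left of the threshold is damped by the factor $\overline F(x)$. The converse therefore needs the one-sided potential
$$\mathcal U_+\nu(t)=\int_{(t,\infty)}(y-t)^{a-1}\nu(dy).$$
Comparisons between one-sided and symmetric capacities are classical for stable processes [10]. We prove the version that we need.

**Lemma 1.** *If $T$ is bounded and $m>\operatorname{cap}(T)$, there is an atomless probability measure $\nu$ with $\mathcal U_+\nu\ge a/(34m)$ everywhere on $T$.*

**Proof.** We may assume $T\neq\emptyset$. Choose $\nu_0$ of mass $m$ with $\mathcal U\nu_0>1$ on $T$. By lower semicontinuity, this holds on a bounded open set $O\supset T$. Put $M=1/(17m)$.

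We first claim that some probability measure $\nu$ on $\overline O$ has $\mathcal U_+\nu\ge M$ almost everywhere on $O$. The map $\nu\mapsto\mathcal U_+\nu$ is continuous from the weak topology into $L^1(O)$, so its range is compact and convex. The functions lying below some member of the range thus form a closed convex set.

If the constant $M$ is not in this set, the Hahn–Banach theorem separates them by a bounded probability density $g$ on $O$. Testing with point masses gives
$$\int_{t<y}(y-t)^{a-1}g(t)\,dt<M\qquad\text{for all }y\in\overline O.$$
Hence $\int g\,\mathcal Ug\le2M$. Let $\Gamma=\{y\in\overline O:\mathcal Ug(y)\le4M\}$, a closed set, and $g'=g\mathbb 1_\Gamma$. By Markov's inequality, $\int g'\ge1/2$.

If $y'$ is a point of $\Gamma$ nearest to $y\in\mathbb R$, then $|y'-t|\le2|y-t|$ for all $t\in\Gamma$. So $\mathcal Ug'\le8M$ everywhere, and
$$\tfrac12\le\int g'\,\mathcal U\nu_0=\int\mathcal Ug'\,d\nu_0\le8Mm=\tfrac8{17}.$$
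This contradiction proves the claim.

For any $t\in O$ and small $r>0$, (6) now gives
$$M\le\frac1r\int_t^{t+r}\mathcal U_+\nu(s)\,ds=\frac1a\int K_r(y-t)\,\nu(dy)\le\frac1a\,\mathcal U_+\nu(t).$$
Finally, spread each atom of $\nu$, of mass $w$ at $y$ say, uniformly over $[y,y+s]$, where $ws^{a-1}=aM$. Its contribution at $t<y$ becomes at least $\frac12\min\{w(y-t)^{a-1},aM\}$. The new potential is therefore at least $aM/2$ on $O$. ∎

**Proof of Theorem 4.** We rearrange half of a Pareto law within small cells, so that the levels of the rearranged mass follow the measures of Lemma 1.

*Step 1: the cells.* Let $x_0=\eta_0=1$ and $x_{j+1}=x_j(1+\eta_j)$, where $\eta_{j+1}\in\{\eta_j,\eta_j/2\}$ and $\eta_j\to0$. We halve so rarely that $x_j^{-a}\le\eta_j$ for all $j$. One further requirement of this kind is imposed below.

Let $P_0$ be the Pareto law with survival function $x^{-1/\gamma}$. Put $\pi_j=P_0([x_j,x_{j+1}))$ and $I_j=[x_j,x_{j+2}]$. For probability measures $\omega_j$ on $I_j$, with $\omega_0$ uniform, set
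$$P_\omega=\tfrac12P_0+\tfrac12\sum_{j\ge0}\pi_j\omega_j.$$
For $j\ge1$ and $x\in[x_j,x_{j+1})$, we have $x_{j+1}^{-1/\gamma}\le\overline F_\omega(x)\le x_{j-1}^{-1/\gamma}$. Hence $|y^{1/\gamma}\overline F_\omega(y)-1|\le C\eta_j$ for all $y\ge x_j$. By (10),
$$G_{+,\omega}(x)=bx^{a-1/\gamma}\{1+O(\eta_j)\}.$$
Also $0\le1-x^{-a}G_{-,\omega}(x)\le x^{-a}\mathbb E_\omega X^a\le C\eta_j$. Put $t_j=\gamma^{-1}\log x_j-\log b$. For all large $j$ and all $\omega$,
$$L_\omega([x_j,x_{j+1}))\subset T_j:=[t_j-C_0\eta_j,\ t_j+C_0\eta_j].\tag{13}$$
The constant $C_0$ depends only on $(\gamma,p)$, and not on the halving times.

Let $m_j=\operatorname{cap}(E^*\cap T_j)+\eta_j^2$. For each fixed $s$, we have $\limsup_t\operatorname{cap}(E^*\cap[t,t+s])\le D(E)s$. By halving sufficiently rarely, we can therefore ensure that
$$\limsup_j m_j/\eta_j\le2C_0D(E).\tag{14}$$
Lemma 1 gives atomless probability measures $\nu_j$ with $\mathcal U_+\nu_j\ge a/(34m_j)$ on $E^*\cap T_j$.

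*Step 2: the fixed point.* For $j\ge1$, let $\Psi_j(\omega)$ be the probability measure on $I_j$ with distribution function
$$x\mapsto\nu_j\big([L_\omega(x_j),L_\omega(x)]\big)+\big\{1-\nu_j(L_\omega(I_j))\big\}\frac{x-x_j}{|I_j|}.$$
The set of all $\omega$ is convex, and compact in the product of the weak topologies. For $x>1$, the series defining $G_{\pm,\omega}(x)$ converge uniformly in $\omega$, so $L_\omega(x)$ is continuous in $\omega$. Since $\nu_j$ is atomless, $\Psi_j$ is continuous.

By the Schauder–Tychonoff theorem, there is $\omega$ with $\omega_j=\Psi_j(\omega)$ for all $j\ge1$. Let $F=F_\omega$. It is continuous and strictly increasing on $[1,\infty)$, and $\overline F(x)\sim x^{-1/\gamma}$.

*Step 3: the slope on $E$.* Let $\tau\in E$ be close to $1$, with $x=q_\tau\in[x_j,x_{j+1})$. By (13), $t=L(x)$ belongs to $E^*\cap T_j$. Put
$$\bar y=\frac{x_{j+2}}x-1\in[\eta_j/2,\,3\eta_j],\qquad w=\frac{\gamma\pi_j}{2b\overline F(x)}\sim\frac{\eta_j}{2b}.$$
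Restrict $\nu_j$ to $(t,L(x_{j+2})]$, take its image under $s\mapsto L^{-1}(s)/x-1$, and multiply by $w$. Call the result $\kappa$. It is an atomless measure on $(0,\bar y]$, and the fixed-point property gives $\kappa\le(\gamma/b)\mu_x$.

Fix $\varepsilon\in(0,1/2)$ and apply Proposition 1 with $\theta_\eta\le\varepsilon/2$. For $\tau$ close enough to $1$,
$$S(x,r)\ge(1-\varepsilon)\Big(1+\int K_r\,d\kappa\Big),\qquad0<|r|\le\bar y.\tag{15}$$
Let $W(y)=1+\int_y^{\bar y}K_0\,d\kappa$. By (15) and the second part of (6),
$$L(x(1+y))-t\ge\frac{yW(y)}{2\gamma},\qquad0<y\le\bar y.$$
In particular, the mass of $\nu_j$ beyond $L(x_{j+2})$ contributes $O(\eta_j^{a-1})$ to $\mathcal U_+\nu_j(t)$. The function $W$ is continuous on $(0,\bar y]$, with $-dW=ay^{a-1}\kappa(dy)$. Therefore
$$\frac{aw}{34m_j}\le w\,\mathcal U_+\nu_j(t)\le(2\gamma)^{1-a}\int\{yW(y)\}^{a-1}\kappa(dy)+O(\eta_j^a)=\frac{(2\gamma)^{1-a}}{a^2}\{W(0+)^a-1\}+O(\eta_j^a),$$
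where $W(0+)$ may be infinite. By (14), $\liminf\{W(0+)^a-1\}\ge c/D(E)$ as $\tau\to1$ in $E$, for some $c=c(\gamma,p)>0$. This is the constant in the theorem.

Put $\underline S(\tau)=\liminf_{r\to0}S(q_\tau,r)$. Fatou's lemma in (15) gives $\underline S(\tau)\ge(1-\varepsilon)W(0+)$. Since $\varepsilon$ is arbitrary,
$$\liminf_{\tau\to1,\ \tau\in E}\underline S(\tau)\ge\lambda.$$

*Step 4: the sample sizes.* Choose $N(\tau)\ge(1-\tau)^{-2}$ so large that, for $n\ge N(\tau)$ and $0<|z|\le(1-\tau)^{-1}$,
$$S(q_\tau,\delta_{n,\tau}z)\ge\tau\min\{\underline S(\tau),(1-\tau)^{-1}\}.$$
Along any sequence as in the theorem, $\liminf S(q_n,\delta_nz)\ge\lambda$ for all $z\ne0$. Theorem 1(i) concludes. ∎

**Proof of Corollary 2.** If $D(E)<\infty$, apply Theorem 4 with $n(\tau)=N(\tau)$.

Suppose that $D(E)=\infty$, and fix any model, any admissible $n(\tau)$ and any $\lambda>1$. Since $D(E_\lambda)<\infty$, the set $E\setminus E_\lambda$ contains a sequence tending to $1$. Along it, Theorem 3 and monotonicity of distribution functions bound the upper limit of the uniform distance to $\Phi$ by
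$$\sup_z|\Phi(\lambda z)-\Phi(z)|\le\lambda-1.$$
Letting $\lambda\downarrow1$ shows that $E$ is not exceptional. ∎

**Proof of Corollary 3.** We use the standard comparison of content and capacity. Let $\nu$ have mass $m$, with $\mathcal U\nu\ge1$ on $T$, and put $R=(2m)^{1/(1-a)}$. For $t\in T$,
$$1\le\mathcal U\nu(t)\le\tfrac12+(1-a)\int_0^R\nu([t-r,t+r])\,r^{a-2}\,dr.$$
Since $d>1-a$, there is $r\le R$ with $\nu([t-r,t+r])\ge cm(r/R)^d$, where $c=c(a,d)$. Vitali's covering lemma gives $\mathcal H^d(T)\le CR^d$. Hence $\mathcal H^d(T)\le C\operatorname{cap}(T)^{d/(1-a)}$.

Splitting $[t,t+1]$ into $i$ equal intervals yields
$$\limsup_{t\to\infty}\mathcal H^d(E^*\cap[t,t+1])\le C\,i\,\{D(E)/i\}^{d/(1-a)},$$
which tends to $0$ as $i\to\infty$.

For $d=2-p$ we use the critical scaling familiar from perforated domains [4]. Take
$$E^*=\bigcup_{j\ge1}\ \bigcup_{i=0}^{j-1}\big[j+i/j,\ j+i/j+j^{-1/d}\big].$$
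Each interval in block $j$ has capacity at most $1/j$, so $D(E)\le1$. The uniform probability on block $j$ gives an interval of length $r$ mass at most $r^d$ if $r\le j^{-1/d}$. It gives mass at most $r+2/j\le3r^d$ if $j^{-1/d}<r\le1$. Thus $\mathcal H^d(E^*\cap[j,j+1])\ge1/3$ for all $j$. ∎

### A.4. Proof for Section 5

**Proof of Corollary 4.** Here $\mu_x(I)\le C(|I|+1/x)$ for intervals $I\subset[-1/2,1/2]$, and $q_n\asymp(n/k_n)^\gamma$. The hypothesis of (i) says that $1/q_n=o(\delta_n^{2-p})$. Corollary 1 and Theorem 1(i) apply.

In (ii), $\mu_{q_n}(\{0\})\sim1/(\gamma q_n)$, so this atom contributes $wK_z(0)+o(1)$ to $J_\eta(q_n,\delta_nz)$. By (6), the other atoms contribute at most
$$\frac C{q_n}\sum_{1\le i\le\eta q_n}(i/q_n)^{a-1}\le C\eta^a.$$
Letting $\eta\downarrow0$ gives $zS(q_n,\delta_nz)\to z+wzK_z(0)=z-wz_-^a$. Apply Theorem 1(i). ∎
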